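# Cooperative Prediction with Expert Advice under Adversarial Activations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study prediction with expert advice on a network. In each round an adversary activates one agent, and the loss vector is shown only to that agent and its neighbors. The known regret bounds leave a gap between the independence number and the clique cover number of the network. We show that the right parameter is the fractional clique cover number $\bar\chi_f$: on every network, the minimax regret with $K$ experts and $T$ rounds is $(1+o(1))\sqrt{\bar\chi_f T\ln(K)/2}$ as $K$ and $T/\ln K$ grow. Once $K$ is at least the square of the number of cliques, we also determine the minimax regret of every activation sequence up to a universal constant. With more experts, one algorithm attains it without knowing the activations. The lower bounds rest on a direct-sum theorem, in which decoy experts indexed by cliques make the information from neighbors useless. Finally, we show that the characterization for individual activation sequences needs a condition on $K$. This disproves a conjecture of Gatmiry and Schneider on temporal feedback graphs.

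## 1 Introduction

We consider agents that solve a common prediction problem and show the losses they observe to their neighbors in a graph. This is the cooperative model of Cesa-Bianchi, Cesari and Monteleoni (2020). It describes, for instance, sensors that overhear nearby measurements but do not relay them. The basic question is how much such local sharing can reduce the regret.

Formally, $n$ agents sit at the nodes of an undirected graph $\mathcal G$. In round $t=1,\dots,T$ an adversary activates an agent $I_t$, which chooses a distribution $p_t$ over $K\ge2$ experts. Then $I_t$ and a loss vector $\ell_t\in[0,1]^K$ are revealed to the active agent and its neighbors. Nothing else is communicated. Performance is measured by the joint regret
$$\mathcal R_T=\sum_{t=1}^T\langle p_t,\ell_t\rangle-\min_{k}\sum_{t=1}^T\ell_{t,k}.$$
Let $V_T(\mathcal G,K)$ be its minimax value. The arguments of Cesa-Bianchi et al. (2020) give, for large $T$,
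$$\sqrt{\alpha T\ln K}\;\lesssim\;V_T(\mathcal G,K)\;\lesssim\;\sqrt{\bar\chi T\ln K},\tag{1}$$
where $\alpha$ is the independence number and $\bar\chi$ the clique cover number. They show that $\alpha$ is the right parameter for stochastic activations. For adversarial activations the gap has remained.

The gap can be large. There are triangle-free graphs with $\alpha=O(\sqrt{n\ln n})$ (Kim, 1995), and they have $\bar\chi\ge n/2$. On these graphs (1) does not decide whether sharing losses saves a polynomial factor or nothing at all.

We close the gap. Let $\mathcal Q$ be the collection of all cliques of $\mathcal G$, including the empty one, and let $\bar\chi_f$ be the fractional clique cover number. Theorem 6 shows that for every graph, every $T$ and every $K\ge|\mathcal Q|^2$,
$$\tfrac1{10}\min\Big\{T,\sqrt{\bar\chi_fT\ln K}\Big\}\le V_T(\mathcal G,K)\le\min\Big\{T,\sqrt{\tfrac12\bar\chi_fT\ln K}\Big\}.\tag{2}$$
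The upper bound is asymptotically exact, including its constant, in the same sense as the classical bound $\sqrt{T\ln(K)/2}$ for one agent. Thus the $5$-cycle, which has $\alpha=2$ and $\bar\chi=3$, behaves like $5/2$ isolated agents. On a triangle-free graph with $n^4$ experts, sharing losses saves at most a constant factor.

A finer question concerns the minimax regret $V(I,K)$ of an activation sequence $I=(I_1,\dots,I_T)$ that is announced in advance. If agent $i$ is activated $T_i$ times, define
$$\Gamma_I(L)=\max\Big\{\sum_i\sqrt{T_ib_i}\;:\;0\le b_i\le T_i\text{ for all }i,\quad\sum_{i\in C}b_i\le L\text{ for all }C\in\mathcal Q\Big\}.$$
Proposition 2 and Theorem 5 give
$$\tfrac18\Gamma_I(\ln K)\le V(I,K)\le\tfrac98\Gamma_I(\ln K)\qquad\text{for all }I\text{ and all }K\ge|\mathcal Q|^2.\tag{3}$$
Let $\omega$ be the size of the largest clique. For $K\ge|\mathcal Q|^{\omega+1}$, the algorithm of Theorem 1 has regret at most $65\,V(I,K)$ on every sequence $I$, without being told $I$.

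These results bear on a question of Gatmiry and Schneider (2024). For an arbitrary pattern of visibility between rounds, they bound the regret by $O(\mathsf{UB}\sqrt{\ln K})$, where $\mathsf{UB}$ is the value of a convex program. They ask whether this is always optimal, and conjecture that it is for two experts. By (3), it is optimal on every network when $K\ge|\mathcal Q|^2$ and each active agent is activated at least $\ln K$ times. In general it is not. Theorem 8 gives instances with
$$\mathsf{UB}=\Omega\big(T^{3/4}/\sqrt{\ln T}\big)\qquad\text{and}\qquad V(I,K)\le5\,T^{1/2+\varepsilon}\ln K.$$

**Approach and Organization of the Paper.** Our adaptive algorithm uses an idea of van der Hoeven, Hadiji and van Erven (2022). They avoid choosing a partition of the network by running one comparator-adaptive learner per candidate cluster and adding the predictions. Each learner risks only a small budget, so the whole collection $\mathcal Q$ of clusters costs just $\ln|\mathcal Q|$ under the square root.

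In Section 2 we adapt this idea to predictions that must lie in the simplex. In Section 3 the adversary adds up one family of decoy experts per clique and likewise loses only $\ln|\mathcal Q|$. Section 4 builds on the other ingredient of their method, which is to use outdated exponential weights and correct for the cross terms of missing rounds. A signed version of this correction gives the counterexample. Most proofs are in the appendices.

### 1.1 Related Work

**Cooperative Online Learning.** The lower bound in (1) activates an independent set, so that no active agent hears from another. The lower bounds for partial feedback in (Della Vecchia and Cesari, 2021; Cesa-Bianchi et al., 2021) use the same device. To go beyond $\alpha$, we must handle active agents that do observe each other. Richer protocols have different rates: van der Hoeven et al. (2022) forward gradients through the graph, and Achddou et al. (2024) let agents fetch their neighbors' models. Our lower bounds concern the protocol in which only losses are shared.

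**Temporal Feedback Graphs.** Gatmiry and Schneider (2024) split the losses fractionally over cliques of rounds, for a visibility pattern known in advance. Proposition 2 is a variant of their algorithm with explicit constants, and we claim no novelty for it. They prove matching two-expert lower bounds when visibility is transitive, or when each round's view is covered by a bounded number of cliques. General networks have neither property.

**Adding Comparator-Adaptive Learners.** Iterate addition is due to Cutkosky (2019), and the view of such learners as bettors to Orabona and Pál (2016). Within one clique, our normalized sum of bets is an instance of learning with time selection functions (Blum and Mansour, 2007; see also Gaillard et al., 2014).

**Graph Theory.** The size of our decoy list is the partition function of the hard-core model on the complement of $\mathcal G$, and pairing $C$ with $C\cup\{i\}$ is a familiar step for that model. The matrices in Section 4 certify upper bounds on the theta number of Lovász (1979). The graphs there come from randomized products (Berman and Schnitger, 1992), which Feige (1997) used to separate the theta number from combinatorial parameters.

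### 1.2 Further Assumptions and Notation

The agents know $\mathcal G$, $T$ and $K$. We write $N[i]$ for agent $i$ together with its neighbors, $[K]=\{1,\dots,K\}$, and $T_C=\sum_{i\in C}T_i$. Our algorithms are deterministic and our adversaries are oblivious. Randomization does not help against such adversaries, because each prediction can be replaced by its expectation. Clearly $V_T(\mathcal G,K)\ge\max_IV(I,K)$.

**Fractional Covers.** By linear programming duality, and because subsets of cliques are cliques,
$$\bar\chi_f=\min\Big\{\sum_Cy_C:y\ge0,\ \sum_{C\ni i}y_C=1\ \forall i\Big\}=\max\Big\{\sum_ia_i:a\ge0,\ \sum_{i\in C}a_i\le1\ \forall C\Big\}.\tag{4}$$
The function $\Gamma_I$ is nondecreasing and satisfies
$$\Gamma_I(cL)\ge\sqrt c\,\Gamma_I(L)\ \text{ for }c\in[0,1],\qquad\Gamma_I(L)\ge\min\{T,\sqrt{TL}\}.\tag{5}$$
For the first inequality, scale $b$ by $c$. For the second, take $b_i=T_i\min\{1,L/T\}$.

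In our setting, the dual program of Gatmiry and Schneider (2024) defines $\mathsf{UB}$ as the maximum of $\sum_t\mu_t$ subject to $\mu\ge0$ and $\sum_{t:I_t\in C}\mu_t^2\le1$ for all $C\in\mathcal Q$. By Cauchy–Schwarz, $\mu_t$ may be taken to depend only on $I_t$. Hence $\mathsf{UB}=\Gamma_I(1)$, and $\Gamma_I(L)=\mathsf{UB}\sqrt L$ whenever every nonzero $T_i$ is at least $L$.

## 2 Adaptive Algorithm for Unknown Activations

The best way to divide the work among cliques depends on all the counts $T_i$. An agent does not learn these even in hindsight, since it sees only the activations in its own neighborhood. Iterate addition is meant for this situation, but a sum of bets must be normalized before it can be played. The bettors then need to know the loss of the normalized prediction. That loss depends on every clique of the active agent, so its neighbors cannot compute it.

We therefore add bets only within a clique, where all members see the same rounds. Each clique keeps one bettor for every expert and every assignment of learning rates to its members. Each agent then aggregates its cliques privately, at a cost that does not depend on $K$.

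> **Algorithm 1: Iterate Addition on Cliques**
>
> **Initialize:** Let $L=\ln K+\omega\ln|\mathcal Q|$ and $\mathcal H=\{0\}\cup\{2^j\sqrt{L/T}:j=0,\dots,\lceil\log_2n\rceil\}$. Set $W^C_{\eta,k}=1$ for every nonempty clique $C$, every $\eta\in\mathcal H^C$ and every $k\in[K]$.
>
> **For** $t=1,\dots,T$, with $i=I_t$:
> 1. For each $C\ni i$, form the distribution $q^C_{t,k}\propto\sum_\eta W^C_{\eta,k}\tanh\eta_i$.
> 2. Play the mixture of the $q_t^C$, $C\ni i$, chosen by agent $i$'s own copy of anytime Hedge. This copy runs on the rounds of agent $i$, with loss $\langle q^C_t,\ell_t\rangle$ for clique $C$.
> 3. For each $C\ni i$, all members of $C$ compute $r^C_{t,k}=\langle q_t^C,\ell_t\rangle-\ell_{t,k}$ and multiply $W^C_{\eta,k}$ by $1+r^C_{t,k}\tanh\eta_i$.

**Theorem 1 (Regret Bound with Unknown Activations).** *For every graph, every activation sequence $I$ and all losses, Algorithm 1 satisfies*
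$$\mathcal R_T\le\tfrac{13}2\,\Gamma_I\big(\ln K+\omega\ln|\mathcal Q|\big).$$

The total wealth of each clique is conserved, which gives one linear constraint on its members' regrets for every $\eta$. The proof in Appendix A turns these into the constraints that define $\Gamma_I$.

The overhead $\omega\ln|\mathcal Q|$ is not needed if the activations are known, or if only the worst case matters.

**Proposition 2.** *For all $\mathcal G$, $I$ and $K\ge 2$, we have $V(I,K)\le\frac98\Gamma_I(\ln K)$ and $V_T(\mathcal G,K)\le\sqrt{\bar\chi_fT\ln(K)/2}$.*

## 3 Decoy Experts and Optimality

We would like to give each agent $i$ its own independent game with $K_i$ experts, and to include one global expert that follows the best local expert $x_i$ in every game. This global expert must not stand out. Including all $\prod_iK_i$ combinations would hide it, but that uses so many experts that the resulting bound is no better than for a single agent. Since each agent sees only its neighborhood, a much shorter list suffices.

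**Lemma 3 (Decoy Lists).** *Given positive integers $K_1,\dots,K_n$, let*
$$Z=\sum_{C\in\mathcal Q}\prod_{i\in C}(K_i-1).$$
*To each $x\in\prod_i[K_i]$ one can assign a multiset $\mathcal L(x)$ of $Z$ elements of $\prod_i[K_i]$ such that:*

*(a) $x\in\mathcal L(x)$;*

*(b) for each agent $i$, the multiset of restrictions $\{f|_{N[i]}:f\in\mathcal L(x)\}$ does not depend on $x_i$.*

*Proof.* For each clique $C$ and each $z\in\prod_{j\in C}([K_j]\setminus\{x_j\})$, put into $\mathcal L(x)$ the element
$$f_{C,z}(j)=\begin{cases}z_j&\text{if }j\in C,\\ x_j&\text{if }j\notin C\text{ and }C\cup\{j\}\text{ is a clique},\\ 1&\text{otherwise.}\end{cases}$$
This gives $Z$ elements, and the empty clique contributes $x$.

Fix $i$. If $C\cup\{i\}$ is not a clique, then neither the range of $z$ nor $f_{C,z}$ involves $x_i$. All other cliques fall into pairs $C$, $C\cup\{i\}$ with $i\notin C$. Fix such a pair and a choice of $z$ on $C$, and consider the $K_i$ elements
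$$f_{C,z}\qquad\text{and}\qquad f_{C\cup\{i\},(z,z_i)},\quad z_i\ne x_i.$$
If $j\notin C$ is a neighbor of $i$, then $C\cup\{j\}$ is a clique if and only if $C\cup\{i,j\}$ is. So these elements agree on $N[i]\setminus\{i\}$, and their values there do not involve $x_i$. At $i$ they take each value in $[K_i]$ exactly once. Their restrictions to $N[i]$ therefore form the same set for every $x_i$. ∎

Say that a random matrix with entries in $[0,1]$ *forces regret $r$* if every single-agent algorithm has expected regret at least $r$ when the rows are used as successive loss vectors.

**Theorem 4 (Direct Sum).** *Fix $\mathcal G$ and $I$. Suppose that for each agent $i$ some random $T_i\times K_i$ matrix forces regret $r_i$. If $K\ge Z$, then*
$$V(I,K)\ge\sum_ir_i.$$

With $Z$ experts, then, the adversary can make the agents pay as if they were isolated. Products of the $K_i$ occur in $Z$ only along cliques, while different cliques are merely added. In particular, for $b_i\ge0$,
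$$K_i=\lfloor e^{b_i}\rfloor+1\ \text{ and }\ \max_{C\in\mathcal Q}\sum_{i\in C}b_i\le L\qquad\Longrightarrow\qquad\ln K_i\ge b_i\ \text{ and }\ Z\le|\mathcal Q|e^L.\tag{6}$$
These are the clique constraints that appear in $\Gamma_I$ and in (4). Appendix B proves Theorem 4 and derives the following consequences.

**Theorem 5 (Lower Bound I: Every Activation Sequence).** *For all $\mathcal G$, $I$ and $K\ge|\mathcal Q|$,*
$$V(I,K)\ge\tfrac15\,\Gamma_I\big(\ln K-\ln|\mathcal Q|\big).$$

For $K\ge|\mathcal Q|^2$, inequality (5) gives $V(I,K)\ge\Gamma_I(\ln K)/(5\sqrt2)$. Together with Proposition 2 this proves (3). For $K\ge|\mathcal Q|^{\omega+1}$, the bound of Theorem 1 is at most $\frac{13}{2}\sqrt2\,\Gamma_I(\ln K)\le65\,V(I,K)$.

**Theorem 6 (Lower Bound II: Worst-Case Activations).** *The bounds (2) hold for every graph, every $T\ge1$ and every $K\ge|\mathcal Q|^2$. Moreover, for every fixed graph, as $K\to\infty$ and $T/\ln K\to\infty$,*
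$$V_T(\mathcal G,K)=(1+o(1))\sqrt{\tfrac12\bar\chi_fT\ln K}.$$

This is consistent with the smaller regret for stochastic activations. There the losses are fixed independently of who is active, whereas here they depend on it.

**Comparator-Adaptive Learning.** The decoys also apply when there are no experts at all. Suppose the active agent predicts $w_t\in\mathbb R$, a gradient $g_t\in[-1,1]$ is revealed to $N[I_t]$, and $\mathcal R_T(u)=\sum_t(w_t-u)g_t$. A long horizon now plays the role of a large number of experts.

**Theorem 7 (Lower Bound III: One Dimension).** *Fix $\mathcal G$, $\nu>0$ and $u\ne0$, and let $T\to\infty$. Every algorithm that guarantees $\mathcal R_T(0)\le\nu$ has, for some activations and gradients,*
$$\mathcal R_T(u)\ge(1-o(1))\,|u|\sqrt{\bar\chi_fT\ln T}.$$
*Iterate addition over cliques guarantees $\mathcal R_T(0)\le\nu$ and $\mathcal R_T(u)\le(1+o(1))|u|\sqrt{\bar\chi_fT\ln T}$ without knowing $u$.*

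## 4 Learning with Few Experts

With too few experts the adversary cannot afford the decoys, and the agents can do much better than any cover by cliques.

**Theorem 8 (Clique Covers Can Be Suboptimal).** *For every $\varepsilon\in(0,1/6)$ there is a constant $c$ such that, for infinitely many $T$, some graph on $T$ nodes and some sequence $I$ activating each node once satisfy $\sqrt T\le\omega\le c\sqrt T\ln T$ and*
$$\mathsf{UB}\ge\frac{T^{3/4}}{\sqrt{c\ln T}},\qquad V(I,K)\le5\,T^{1/2+\varepsilon}\ln K\quad\text{for all }K\ge2.$$

Gatmiry and Schneider (2024) conjecture that $\mathsf{UB}$ is within a constant factor of the value $\mathsf{ILB}$ of their independent set program. Their Theorem 5 states that $\mathsf{ILB}\le50\,V(I,2)$. So both the conjecture and the optimality of their bound fail by a polynomial factor.

The example also shows that the condition in (3) is nearly sharp. Here $\ln|\mathcal Q|\le\omega\ln(T+1)=O(\sqrt T\ln^2T)$. For $\ln K\le T^{1/2-3\varepsilon}$, taking $b_i=\ln(K)/\omega$ gives $\Gamma_I(\ln K)/V(I,K)=\Omega(T^{\varepsilon/2}/\sqrt{\ln T})$. Hence $\ln K\ge2\ln|\mathcal Q|$ cannot be relaxed to $\ln K\ge(\ln|\mathcal Q|)^{1-\delta}$ for any $\delta>0$.

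**Correcting for Missing Losses.** Take copies of a graph $\mathcal F$ on $[D]$, called blocks, and join all nodes that lie in different blocks. Activate every node once, block by block. Each agent then sees all earlier blocks but only part of its own.

If exponential weights are frozen during a block, the potential grows with the square of an expert's regret over that block. The agents can win back a cross term in this square only when one of its two rounds sees the other. We therefore dominate the square by a quadratic form in which the missing cross terms vanish. Call a symmetric $D\times D$ matrix $M$ a *$\theta$-correction* for $\mathcal F$ if
$$M\succeq\mathbf 1\mathbf 1^\top,\qquad M_{ii}=\theta\ \text{ for all }i,\qquad M_{ij}=0\ \text{ for distinct nonadjacent }i,j.$$
Paying separately for each missing pair, as the lag of van der Hoeven et al. (2022) does, corresponds to adding the Laplacian of the missing pairs to $\mathbf 1\mathbf 1^\top$. A general $M$ lets these payments cancel.

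**Lemma 9.** *If $\mathcal F$ has a $\theta$-correction, then the instance above satisfies $V(I,K)\le2\sqrt{\theta T\ln K}+2\theta D\ln K$.*

**Lemma 10.** *For every $\varepsilon>0$ there is a constant $c$ such that, for infinitely many $D$, some graph on $D$ nodes has clique number at most $c\ln D$ and a $\theta$-correction with $\theta\le D^\varepsilon$.*

Theorem 8 follows by taking $D$ blocks; see Appendix C.

## 5 Conclusion

The fractional clique cover number is the exact price of adversarial activations. It is the smallest $c$ for which regret $\sqrt{cT\ln(K)/2}$ is achievable on a given network for all $T$ and $K$. With enough experts, fractional clique covers are also optimal for each activation sequence, and iterate addition matches them without knowing that sequence. With few experts they can lose a polynomial factor.

We have not determined the minimax regret for a fixed small $K$ on a general network. We also do not know whether the overhead $\omega\ln|\mathcal Q|$ in Theorem 1 can be reduced to $\ln|\mathcal Q|$.

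## A Details of Section 2

For $\eta\ge0$ and $|r|\le1$, convexity gives $e^{\eta r}\le\cosh\eta+r\sinh\eta$. Since $\cosh\eta\le e^{\eta^2/2}$,
$$1+r\tanh\eta\ge e^{\eta r-\eta^2/2}.\tag{7}$$

### A.1 Proof of Theorem 1

Every member of a clique $C$ observes all rounds with $I_t\in C$, so the algorithm respects the protocol. Fix an expert $k$, and set
$$R_i^C=\sum_{t:I_t=i}r^C_{t,k},\qquad\rho_i=\min_{C\ni i}R_i^C\le T_i.$$

**Aggregation by the agents.** With $m$ experts and learning rate $\sqrt{8\ln(m)/s}$ in its $s$-th round, Hedge has regret at most $\sqrt{2s\ln m}+\sqrt{\ln(m)/8}\le2\sqrt{s\ln m}$ after any $s\ge1$ rounds (Cesa-Bianchi and Lugosi, 2006, Theorem 2.3). Its regret is also at most $s$. The joint regret against $k$ is therefore at most
$$\sum_i\rho_i+2\sum_i\sqrt{T_i\min\{T_i,\ln|\mathcal Q|\}}\le\sum_i\rho_i+2\Gamma_I(L),\tag{8}$$
because $b_i=\min\{T_i,\ln|\mathcal Q|\}$ is feasible for $\Gamma_I(L)$.

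**Conservation of wealth.** In a round with $I_t\in C$, the total wealth of $C$ changes by a multiple of $\sum_{k'}q^C_{t,k'}r^C_{t,k'}=0$. So it remains $K|\mathcal H|^{|C|}$. This is at most $e^L$, since $|\mathcal H|=\lceil\log_2n\rceil+2\le n+1\le|\mathcal Q|$. All wealths are positive, so each is at most $e^L$. By (7),
$$\sum_{i\in C}\Big(\eta_iR_i^C-\tfrac12\eta_i^2T_i\Big)\le L\qquad\text{for all }\eta\in\mathcal H^C.$$
Define $\psi_i=\max_{h\in\mathcal H}(h\rho_i-h^2T_i/2)\ge0$. Using $\rho_i\le R_i^C$ and taking each $\eta_i$ to be a maximizer gives
$$\sum_{i\in C}\psi_i\le L\qquad\text{for all }C\in\mathcal Q.\tag{9}$$

**Bounding the $\rho_i$.** Agents with $T_i=0$ have $\rho_i=0$. For the others, $\rho_i\le\psi_i/h+hT_i/2$ for every positive $h\in\mathcal H$. Let $h_-=\sqrt{L/T}$ and $h_+\ge nh_-$ be the smallest and largest positive grid points, and let $h_i=\sqrt{2\psi_i/T_i}$.

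- If $h_-\le h_i\le h_+$, a grid point within a factor $\sqrt2$ of $h_i$ gives $\rho_i\le\frac32\sqrt{\psi_iT_i}$.
- If $h_i<h_-$, the choice $h=h_-$ gives $\rho_i\le h_-T_i$.
- If $h_i>h_+$, the choice $h=h_+$ gives $\rho_i\le2\psi_i/h_+\le2\sqrt{LT}/n$.

Recall that $\rho_i\le T_i$. By (9), $b_i=\min\{\psi_i,T_i\}$ is feasible, so the agents in the first case contribute at most $\frac32\Gamma_I(L)$. The remaining agents contribute at most $\min\{T,3\sqrt{LT}\}\le3\Gamma_I(L)$, by (5). Substituting in (8) proves the theorem. ∎

### A.2 Proof of Proposition 2

Give each agent $i$ a rate $\eta_i>0$, and let clique $C$ use $q^C_{t,k}\propto\exp\big(-\sum_{s<t:I_s\in C}\eta_{I_s}\ell_{s,k}\big)$. Applying Hoeffding's lemma to each increment of the log-normalizer and summing gives, for every $k$,
$$\sum_{t:I_t\in C}\eta_{I_t}\big(\langle q_t^C,\ell_t\rangle-\ell_{t,k}\big)\le\ln K+\frac18\sum_{i\in C}\eta_i^2T_i.\tag{10}$$

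**Worst-case activations.** Take $y$ optimal in (4), set all rates equal to $\eta$, and play $p_t=\sum_{C\ni I_t}y_Cq_t^C$. Since $\sum_Cy_CT_C=T$, the regret is at most $\bar\chi_f\ln(K)/\eta+\eta T/8$. Choose $\eta=\sqrt{8\bar\chi_f\ln(K)/T}$.

**Known activations.** Discard the agents with $T_i=0$, put $L=\ln K$, and let $b$ attain $\Gamma_I(L)$. Every $b_i$ is positive, because the square root has infinite slope at zero and a strictly positive feasible point exists. Set $\eta_i=\sqrt{b_i/T_i}\le1$.

The Karush–Kuhn–Tucker conditions provide $y_C,z_i\ge0$ with
$$1/\eta_i=z_i+\sum_{C\ni i}y_C.$$
Here $y_C>0$ only if $\sum_{i\in C}b_i=L$, and $z_i>0$ only if $b_i=T_i$. Multiplying by $b_i$ and summing over $i$ gives $\Gamma_I(L)=\sum_iz_iT_i+L\sum_Cy_C$.

Let agent $i$ put weight $\eta_iy_C$ on $q_t^C$ for each $C\ni i$, and the remaining weight $\eta_iz_i$ on the uniform distribution. The right-hand side of (10) is at most $\frac98L$. So the regret is at most $\sum_iz_iT_i+\frac98L\sum_Cy_C\le\frac98\Gamma_I(L)$. ∎

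## B Details of Section 3

### B.1 Proof of Theorem 4

Draw the matrices $\lambda^1,\dots,\lambda^n$ from the hypothesis independently. Let $x_i$ be the first column of $\lambda^i$ with the smallest sum. Pad $\mathcal L(x)$ with $K-Z$ copies of $(1,\dots,1)$, and list the result in uniformly random order as $f_1,\dots,f_K$. If round $t$ is the $s$-th activation of agent $i$, set
$$\ell_{t,k}=\lambda^i_{s,f_k(i)}.$$
By Lemma 3(a), some expert has total loss $\sum_i\sum_s\lambda^i_{s,x_i}$.

Fix $i$ and let
$$\Xi_i=\Big((\lambda^j)_{j\ne i},\ \big(f_k|_{N[i]}\big)_{k\in[K]}\Big).$$
Given all the matrices, the second component is a uniformly random ordering of a multiset. By Lemma 3(b), that multiset is determined by $(\lambda^j)_{j\ne i}$. Hence $\Xi_i$ is independent of $\lambda^i$.

Everything agent $i$ observes before its $s$-th activation is a function of $\Xi_i$ and the first $s-1$ rows of $\lambda^i$. Push its prediction $p_t$ forward to $[K_i]$ along the map $k\mapsto f_k(i)$, which is determined by $\Xi_i$. Conditionally on $\Xi_i$, this defines a single-agent algorithm for $\lambda^i$ that incurs the same losses as agent $i$. Conditioning on $\Xi_i$ does not change the law of $\lambda^i$, so
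$$\mathbb E\Big[\sum_{t:I_t=i}\langle p_t,\ell_t\rangle-\sum_s\lambda^i_{s,x_i}\Big]\ge r_i.$$
Summing over $i$ gives $\mathbb E[\mathcal R_T]\ge\sum_ir_i$. ∎

### B.2 Proof of Theorem 5

Let $L=\ln(K/|\mathcal Q|)$, let $b$ attain $\Gamma_I(L)$, and choose $K_i\ge2$ as in (6), so that $Z\le K$. By Theorem 4, it suffices to force regret $\frac15\sqrt{T_ib_i}$ for each agent with $T_i\ge1$. We use the standard construction with epochs (as in Ben-David et al., 2009).

Let $m=\min\{T_i,\lfloor\log_2K_i\rfloor\}\ge1$. Since $T_i\ge b_i$ and $\lfloor\log_2K_i\rfloor\ge\frac12\log_2K_i$, we have $m\ge0.72\,b_i$. Split the $T_i$ rows into $m$ epochs, each of length at least $T_i/(2m)$.

Use one column for each $\sigma\in\{-1,1\}^m$, repeating columns if $2^m<K_i$. In row $s$ of epoch $e$, column $\sigma$ has loss $(1-\sigma_e\xi_s)/2$, where the $\xi_s$ are independent uniform signs. Every algorithm has expected loss $T_i/2$. The best column has loss $T_i/2-\frac12\sum_e|\sum_{s\in e}\xi_s|$.

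Khintchine's inequality gives $\mathbb E|\xi_1+\dots+\xi_l|\ge\sqrt{l/2}$. The matrix therefore forces regret
$$\frac m2\sqrt{\frac{T_i}{4m}}=\frac14\sqrt{T_im}\ge\frac15\sqrt{T_ib_i}.\qquad∎$$

### B.3 Proof of Theorem 6

The upper bounds follow from Proposition 2 and $\mathcal R_T\le T$. For the lower bounds, take $a$ optimal in (4). Round each $a_iT/\bar\chi_f$ up or down to an integer $T_i$ so that $\sum_iT_i=T$, and let $I$ be any sequence with these counts. Every clique then has $T_C\le T/\bar\chi_f+\omega$.

**Finite horizons.** If $K\ge|\mathcal Q|^2$, then $L=\ln(K/|\mathcal Q|)$ satisfies $L\ge\frac12\ln K\ge\ln|\mathcal Q|\ge\omega\ln2$. Put $c=\frac14\min\{1,\bar\chi_f\ln(K)/T\}$ and $b_i=cT_i$. Then
$$\sum_{i\in C}b_i\le\frac{\ln K}4+\frac\omega4\le L.$$
So $\Gamma_I(L)\ge T\sqrt c$, and Theorem 5 gives the lower bound in (2).

**The exact constant.** Let $S^*(T,K)\ge0$ be the expected maximum of $K$ independent sums of $T$ uniform signs. It is classical that
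$$S^*(T,K)\ge(1-o(1))\sqrt{2T\ln K}\qquad\text{as }K\to\infty,\ T/\ln K\to\infty.\tag{11}$$
Indeed, by the moderate deviation principle (Dembo and Zeitouni, 1998, Theorem 3.7.1), one sum exceeds $(1-\delta)\sqrt{2T\ln K}$ with probability $K^{-(1-\delta)^2+o(1)}$ for any fixed $\delta\in(0,1)$. So the maximum exceeds this level with probability tending to one, while its negative part has expectation at most $\sqrt T$.

A $T_i\times K_i$ matrix of independent fair bits forces regret $\frac12S^*(T_i,K_i)$. Choose $K_i$ as in (6) with $b_i=a_i\ln(K/|\mathcal Q|)$, so that $Z\le K$. Theorem 4, with (11) applied to the agents that have $a_i>0$, gives
$$V(I,K)\ge\frac{1-o(1)}2\sum_i\sqrt{2\,\frac{a_iT}{\bar\chi_f}\,a_i\ln K}=(1-o(1))\sqrt{\tfrac12\bar\chi_fT\ln K}.\qquad∎$$

### B.4 Proof of Theorem 7

**Lower bound.** We combine the decoys with the argument of Streeter and McMahan (2012), which bounds a learner's wealth on a rare event. By symmetry assume $u>0$. Use $a$ and $I$ from B.3, and apply (6) with $b_i=\frac12a_i\ln T$, so that $Z\le|\mathcal Q|\sqrt T$.

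Let $\lambda^i$ be independent $T_i\times K_i$ matrices of independent uniform signs, and let $x_i$ be the first column of $\lambda^i$ with the smallest sum. Draw one of the $Z$ entries $f$ of $\mathcal L(x)$ uniformly. At the $s$-th activation of agent $i$, set $g_t=\lambda^i_{s,f(i)}$.

As in B.1, the pair $((\lambda^j)_{j\ne i},f|_{N[i]})$ is independent of $\lambda^i$. The prediction $w_t$ is a function of this pair and the first $s-1$ rows of $\lambda^i$, so $\mathbb E[w_tg_t]=0$. Thus $W=\nu-\sum_tw_tg_t$ has mean $\nu$, and it is nonnegative by assumption.

Let $F$ be the event that the entry of the empty clique was drawn, in which case $f=x$. It has probability $1/Z$ and is independent of the matrices. Hence $\mathbb E[W\mid F]\le Z\nu$, and by (11),
$$\mathbb E[\mathcal R_T(u)\mid F]\ge u\sum_iS^*(T_i,K_i)-Z\nu\ge(1-o(1))\,u\sqrt{\bar\chi_fT\ln T}.$$

**Upper bound.** Take $y$ optimal in (4), $\nu'=\nu/(2\bar\chi_f)$ and $\eta=\sqrt{\bar\chi_f\ln(T)/T}$. Give each clique $C$ two bettors with initial wealth $y_C\nu'$. They stake the fractions $\tanh\eta$ and $-\tanh\eta$ of their wealth, and a stake $w$ earns $-wg_t$. The active agent plays the sum of the stakes of its cliques.

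With $S_C=\sum_{t:I_t\in C}g_t$, inequality (7) gives
$$\nu-\sum_tw_tg_t\ge\sum_Cy_C\,\nu'\exp\big(\eta|S_C|-\eta^2T_C/2\big).$$
In particular $\mathcal R_T(0)\le\nu$. Now apply $\nu'e^v\ge\beta\big(v-\ln(\beta/\nu')\big)$ with $\beta=|u|/\eta$ to each term. Since $\sum_Cy_CS_C=\sum_tg_t$ and $\sum_Cy_CT_C=T$,
$$\mathcal R_T(u)\le\nu+|u|\Big(\frac{\eta T}2+\frac{\bar\chi_f}\eta\ln\frac{|u|}{\eta\nu'}\Big).$$
The logarithm equals $(\frac12+o(1))\ln T$, which gives the claim. ∎

## C Details of Section 4

### C.1 Proof of Lemma 9

Since $M\succeq\mathbf 1\mathbf 1^\top$, we have $\theta\ge1$ and $|M_{ij}|\le\theta$. Fix $0<\eta\le1/(2\theta D)$.

Consider one block, and label its nodes and their rounds $1,\dots,D$ in order of activation. Let $q_k\propto e^{-\eta L_k}$, where $L_k$ is the total loss of expert $k$ in earlier blocks. Every agent in the block knows $q$. Put
$$r_{i,k}=\langle q,\ell_i\rangle-\ell_{i,k}\in[-1,1],\qquad R_k=\sum_{i=1}^Dr_{i,k}.$$
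Agent $i$ plays
$$p_{i,k}=q_k\Big(1+2\eta\sum_{j<i}M_{ij}r_{j,k}\Big).$$
This vector is nonnegative by the choice of $\eta$, and it sums to one because $\langle q,r_j\rangle=0$. It uses only observed losses, because $M_{ij}=0$ unless $j$ is a neighbor of $i$.

The gain over playing $q$ throughout the block is
$$\sum_i\langle q-p_i,\ell_i\rangle=\sum_i\langle p_i,r_i\rangle=\eta\sum_kq_k\Big(\sum_{i,j}M_{ij}r_{i,k}r_{j,k}-\theta\sum_ir_{i,k}^2\Big)\ge\eta\sum_kq_kR_k^2-\eta\theta D.$$

Let $\Phi=\frac1\eta\ln\sum_ke^{-\eta L_k}$. We have $|\eta R_k|\le1$, $\sum_kq_kR_k=0$, and $e^v\le1+v+v^2$ for $|v|\le1$. So the change in $\Phi$ over the block is
$$-\sum_i\langle q,\ell_i\rangle+\frac1\eta\ln\sum_kq_ke^{\eta R_k}\le-\sum_i\langle q,\ell_i\rangle+\eta\sum_kq_kR_k^2\le-\sum_i\langle p_i,\ell_i\rangle+\eta\theta D.$$
Initially $\Phi=\ln(K)/\eta$, and at the end $\Phi\ge-\min_k\sum_t\ell_{t,k}$. Summing over blocks gives $\mathcal R_T\le\ln(K)/\eta+\eta\theta T$. Take $\eta=\min\{\sqrt{\ln(K)/(\theta T)},\,1/(2\theta D)\}$. ∎

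### C.2 Proof of Lemma 10

Let $d$ be a multiple of $3$ and $X=\{-1,1\}^d$. Call $A\subseteq X$ *avoiding* if no two of its points are at Hamming distance $2d/3$, which is an even integer. By the forbidden distance theorem of Frankl and Rödl (1987), there is an absolute constant $\delta>0$ such that, for all large such $d$, every avoiding set has $|A|\le e^{-\delta d}|X|$.

Fix $d$ large enough that this holds and $B=\lfloor e^{\delta d}\rfloor\ge4^{1/\varepsilon}$. For any $m\ge1$ let $D=B^m$. Draw $z^1,\dots,z^D$ independently and uniformly from $X^m$, and define
$$M_{ij}=\prod_{l=1}^m\Big(1+\frac3d\langle z^i_l,z^j_l\rangle\Big).$$
Join distinct $i$ and $j$ whenever $M_{ij}\ne0$.

Each factor, viewed as a matrix, is $\mathbf 1\mathbf 1^\top$ plus a positive semidefinite matrix. Expanding the entrywise product and applying the Schur product theorem gives $M\succeq\mathbf 1\mathbf 1^\top$. The diagonal entries equal $4^m\le D^\varepsilon$. So $M$ is a $4^m$-correction.

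The $l$-th factor vanishes exactly when $z_l^i$ and $z_l^j$ are at distance $2d/3$. The points of a clique therefore lie in a box $A_1\times\dots\times A_m$ of avoiding sets. There are at most $2^{m2^d}$ such boxes, and each has probability at most $B^{-m}=1/D$. A given box contains $s$ or more of the sampled points with probability at most $\binom DsD^{-s}\le1/s!\le2^{1-s}$.

For $s=m2^d+2$, the union bound over boxes is at most $1/2$. So for some outcome every clique has size at most $m2^d+1\le c\ln D$, where $c$ depends only on $\varepsilon$. ∎

### C.3 Proof of Theorem 8

Take $\mathcal F$ from Lemma 10 and use $D$ blocks, so that $T=D^2$. A clique of the resulting graph is a union of one clique from each block, so $\sqrt T\le\omega\le c\sqrt T\ln T$. The feasible point $b_i=1/\omega$ gives
$$\mathsf{UB}=\Gamma_I(1)\ge\frac{T}{\sqrt\omega}\ge\frac{T^{3/4}}{\sqrt{c\ln T}}.$$
By Lemma 9, with $1\le\theta\le T^\varepsilon$ and $K\ge2$,
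$$V(I,K)\le2\sqrt{\theta T\ln K}+2\theta\sqrt T\ln K\le5\,T^{1/2+\varepsilon}\ln K.\qquad∎$$
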